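# The maximal multivariate spacing in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ independent uniform points on the sphere $\mathbb S^d$, let $V_n$ be the measure of the largest empty cap. For fixed $d$, Janson proved that $nV_n$, suitably centered, has a Gumbel limit. We let the dimension grow with $n$. It is proved that the Gumbel limit holds whenever $d\le n^{2/3-\varepsilon}$. The exponent is sharp: for $n^{2/3+\varepsilon}\le d\le n^{1-\varepsilon}$, no centering makes $nV_n$ tight. Janson's explicit centering fails much earlier, at $d\asymp\sqrt{\log n}$. As an application, the spacing test for a hole in the support is calibrated in the whole Gumbel range, it attains the exact detection boundary, and a confidence interval for its p-value is given.

**key words:** maximal spacing, density support, high dimension, random covering, negative perceptron.

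# 1 Introduction, notation and hypotheses

## 1.1 Introduction

Aaron [1] tests the convexity of a density support by looking for a large ball that contains no observation. One of her two statistics is designed to find holes. She notes that the method is confined to small dimensions, and asks whether the upper bound on the p-value could be replaced by a confidence interval. Aaron, Cholaquidis and Fraiman [2] later calibrated the test with the limit law of Janson [10, 11], again for fixed $d$. The aim of this paper is to find the dimensions in which that law is true.

The closest earlier results that we know of are the following.

- For fixed $d$, Gumbel limits are proved in [10, 11], for non-uniform densities in [2], and with boundary effects in [14].
- For growing $d$, Bürgisser, Cucker and Lotz [5] bound the probability that random caps fail to cover the sphere. Cai, Fan and Jiang [6] find the limit law of the *smallest* distance between observations.
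- The largest empty cap is the ground state of the negative spherical perceptron. Montanari, Zhong and Zhou [13] find its leading order when $n/d$ tends to a large constant. The model is predicted to have full replica symmetry breaking [9], and its fluctuations appear to be unknown. Fluctuations of order one are known for the pure $p$-spin model [15] and for the symmetric binary perceptron [3], where an explicit first moment locates the threshold.

In fixed dimension, a large hole contains a single local maximum of the distance to the sample, and these maxima can be counted. We show that this stops being true at $d\asymp\sqrt{\log n}$. Beyond that point we have no formula for the expected number of holes, and the proof works without one. It has two main steps. An exchangeability argument shows that a new cap which covers one point of a hole almost always covers all of it. An integration by parts over the rotation group shows that different holes are nearly independent when $d^3\ll n^2$, up to factors $n^{o(1)}$.

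Section 2 gives the limit theorems and Section 3 the test. The proofs are in the appendices.

## 1.2 Hypotheses

Unless stated otherwise, $X_1,\dots,X_n$ are independent and uniform on $\mathbb S^d\subset\mathbb R^{d+1}$. The dimension $d=d_n\ge2$ is an arbitrary sequence, and limits are taken as $n\to\infty$.

The sphere separates the effect of a hole from that of a boundary. It also covers any rotation-invariant density on $\mathbb R^{d+1}$, with unknown radial part, once the observations are normalized.

## 1.3 Notations

- $\mu$ is the uniform probability on $\mathbb S^d$. Distances are geodesic, and $\mathcal B(x,\theta)$ is a ball.
- $C(x)=\{y:\langle x,y\rangle\ge h\}$ is the cap of height $h\in(0,1)$. Its radius is $r=\arccos h$, its measure is $v$, and $w=nv$.
- $\kappa=\sqrt d\,h/\sqrt{1-h^2}$ and $\ell=(1-h^2)/(dh)=h/\kappa^2$.
- $U=\mathbb S^d\setminus\bigcup_iC(X_i)$ is the set of *vacant* points. Thus $V_n>v$ if and only if $U\ne\emptyset$.
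- $\beta_n=\frac d2\log\big(d\,(n^{2/d}-1)\big)$.
- $\Theta$ is the value of $1/\kappa$ at $v=\beta_n/n$. The *number of holes* $N=N(n,v)$ is the largest cardinality of a $\Theta$-separated subset of $U$.
- $c$ and $C$ are positive constants that do not depend on $n$ or $d$.

# 2 Limit law of the maximal spacing

## 2.1 The Gumbel law and its range

**Theorem 1.** *Let $\varepsilon>0$ and $2\le d\le n^{2/3-\varepsilon}$. There are numbers $b_n$, depending only on $n$ and $d$, such that:*

- *(i) $b_n/\beta_n\to1$.*
- *(ii) For every real $t$, $N(n,(b_n+t)/n)$ converges in law to a Poisson variable with mean $e^{-t}$.*
- *(iii) For every real $t$,*
$$P(nV_n-b_n\le t)\to\exp(-e^{-t}).$$

*Remark:* For fixed $d$ one has $\beta_n\sim\log n$, while $\beta_n\sim\frac d2\log\log n$ for $d\ge\log n$. So the centering can be a power of $n$, and the fluctuations still have scale exactly one.

**Theorem 2.** *If $n^{2/3+\varepsilon}\le d\le n^{1-\varepsilon}$, then $nV_n-b_n$ is not tight, whatever the deterministic sequence $b_n$.*

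## 2.2 Remark about Janson's centering

Let $j_n$ be the largest root of
$$\alpha_d\,n\,w^{d-1}e^{-w}=1,\qquad \alpha_d=\frac1{d!}\left(\frac{\sqrt\pi\,\Gamma(d/2+1)}{\Gamma((d+1)/2)}\right)^{d-1}.$$
For fixed $d$, $j_n=\log n+(d-1)\log\log n+\log\alpha_d+o(1)$. This is the centering of [11, 2].

**Theorem 3.** *Suppose that $d\log\log n=o(\log n)$. Then $b_n-j_n\to0$ if and only if $d^2/\log n\to0$.*

# 3 Test for a hole in the support

Consider the hypotheses:

- $H_0$: the sample is uniform on $\mathbb S^d$.
- $H_1(v)$: the sample is uniform on a set that misses a cap of measure $v$.

Take the critical region $\{nV_n>b_n+q_\alpha\}$, with $q_\alpha=-\log(-\log(1-\alpha))$.

**Theorem 4.** *Let $2\le d\le n^{2/3-\varepsilon}$ and $0<a<1$.*

- *(i) The level of the test tends to $\alpha$. For large $n$, its power against $H_1((1+a)\beta_n/n)$ is one.*
- *(ii) No test of asymptotic level $\alpha$ has asymptotic minimum power greater than $\alpha$ against $H_1((1-a)\beta_n/n)$.*
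- *(iii) Let $T=nV_n$, and let $T_1,\dots,T_B$ be independent simulations of $T$ under $H_0$, with $B$ fixed. Put $R=\sum_je^{T-T_j}$. Let $g_-$ and $g_+$ be the quantiles of orders $\alpha/2$ and $1-\alpha/2$ of the Gamma$(B,1)$ law. Under $H_0$, the interval*
$$\big[\,1-e^{-g_-/R},\ 1-e^{-g_+/R}\,\big]$$
*contains the exact p-value with probability tending to $1-\alpha$.*

*Remark:* Point (iii) does not use the value of $b_n$.

# 4 Conclusion

The Gumbel law of the maximal spacing holds up to dimension $n^{2/3+o(1)}$ and no further. The classical constants already fail at $\sqrt{\log n}$. Some questions remain.

- We do not treat the window $d=n^{2/3+o(1)}$, and we do not identify the limit beyond it. Appendix B suggests a Gaussian law.
- Supports with a boundary are not covered.
- The results concern the law of $V_n$. They do not remove the cost of computing it.

# Appendices

## A Proof of Theorem 1

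We may assume $\varepsilon\le1/10$. Put $\delta=\varepsilon/2$. When cases are distinguished, we pass to subsequences.

### A.1 Estimates on caps

The height $\langle x,X_1\rangle$ has the log-concave density $\varphi(t)=c_d(1-t^2)^{(d-2)/2}$, with $c_d\asymp\sqrt d$. Let $v(t)$ be its tail. Then $H=\varphi/v$ is increasing, and one integration by parts gives
$$1/\ell\le H(h)\le(1+\kappa^{-2})/\ell. \tag{1}$$
Hence $v\asymp(1+\kappa^2/d)^{-d/2}/\min(\kappa,\sqrt d)$ for $\kappa\ge1$. As $v\to0$, it follows that
$$(1-h^2)^{d/2}=v^{1-o(1)},\qquad \kappa^2=d(e^{2L/d}-1)\ \text{ with }L\sim\log(1/v).$$

Suppose $w\asymp\beta_n$. Then $L\sim\log n$ if $d\le\log^2n$, and $\kappa^2\asymp\log n$ otherwise. In both cases
$$\kappa\to\infty,\qquad d\log\kappa\sim\beta_n,\qquad n\le e^{Cw}.$$
In particular $d=o(w)$. Also $\mu(\mathcal B(x,\theta))=\theta^de^{O(d)}$ for $\theta\le1$.

By (1), doubling $v$ changes $\kappa$ by a factor at most 2. Let $C^+(x)$ be the cap of measure $2v$. By (1), its height is at most $h-\ell/3$.

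**Lemma 1.** *Let $x$ and $y$ be at distance $\theta$. Then:*

- *(a) $\mu(C(x)\cap C(y))\le ve^{-\kappa^2\theta^2/8}$.*
- *(b) $\mu(C(x)\cap C(y))\le v^{2/(1+\delta)-o(1)}$ if $\langle x,y\rangle\le\delta$.*
- *(c) $\mu(C(x)\triangle C(y))\le2\kappa\theta v$.*

*Proof.* The intersection lies in a cap of height $h'=h/\cos(\theta/2)$. Integrating $H\ge1/\ell$ from $h$ to $h'$ gives (a). Integrating $H(t)\ge dt/(1-t^2)$, and using $1-ph^2\le(1-h^2)^p$ with $p=2/(1+\delta)$, gives (b).

For (c), move $x$ towards $y$ at unit speed. By (1) the boundary of the cap has measure at most $2\kappa\sqrt d\,v$, and its mean normal speed is at most $1/\sqrt d$. □

### A.2 The vacant set splits into small holes

We first round the centers at a scale just below $1/\kappa$. A similar scale is used in [8]. Let $\theta_0=1/(\kappa\log\kappa)$ and $m_0=\mu(\mathcal B(x,\theta_0))=e^{-(1+o(1))\beta_n}$. An event is *overwhelming* if it fails with probability $O(e^{-Aw})$ for every $A$.

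**Lemma 2.** *Let $w\asymp\beta_n$. There is $\gamma\to0$ such that the following event is overwhelming. For every $x$, at least half of the points $x'\in\mathcal B(x,\theta_0)$ are such that $C(x)\triangle C(x')$ and $C^+(x)\triangle C^+(x')$ each contain at most $\gamma w$ observations.*

*Proof.* Put $\gamma_0=(\log\log\kappa)^{-1/2}$. Call a pair $(x',x'')$ at distance at most $2\theta_0$ bad if $C(x')\triangle C(x'')$ contains more than $\gamma_0w$ observations. By Lemma 1(c), a given pair is bad with probability at most $(C/(\gamma_0\log\kappa))^{\gamma_0w}$. By Markov's inequality, the event that the bad pairs have measure at most $m_0^2/n$ is overwhelming.

On this event, fix $x$. Let $p_i$ be the fraction of $x'\in\mathcal B(x,\theta_0)$ such that $X_i\in C(x)\triangle C(x')$. Averaging over pairs in this ball gives
$$\textstyle\sum_i2p_i(1-p_i)\le\gamma_0w+1 .$$
If $X_i\notin C(x)$, then $p_i\le1/2$. If $X_i\in C(x)$, then $p_i$ is largest when $X_i$ is on the boundary. In that case $X_i$ stays in $C(x')$ as soon as the direction of $x'$ has component at least $\tan(\theta_0/2)\cot r=o(1/\sqrt d)$ towards $X_i$. So $p_i\le1-c$ in all cases, and $\sum_ip_i\le C\gamma_0w$.

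The same holds for $C^+$. Markov's inequality concludes. □

A pair $(n,v)$ is *admissible* if $w\sim\beta_n$. What follows is unchanged if the sample size is $n+o(n)$.

For $0<\eta\le1/20$, let $\mathcal G(\eta)$ be the event that no two vacant points are at a distance in $[\eta/\kappa,\kappa^{-1/2}]$. Put $\mathcal G=\mathcal G(1/20)$. On $\mathcal G(\eta)$, the set $U$ is the union of exactly $N$ open sets of diameter at most $\eta/\kappa$, at mutual distance at least $\kappa^{-1/2}$. These sets are the *holes*. The event $\mathcal G(\eta)$ is preserved when $U$ decreases.

**Lemma 3.** *Let $(n,v)$ be admissible and $\eta$ fixed.*

- *(a) $EN^k\le e^{o(w)}$ for every fixed $k$.*
- *(b) $\mathcal G(\eta)$ fails with probability at most $e^{-cw}$.*
- *(c) With probability at least $1-e^{-cw}$, no vacant $x$ has more than $(1+\eta)w$ observations in $C^+(x)$. The event that no cap $C^+(x)$ contains more than $w^2$ observations is overwhelming.*

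*Proof.* Since $N\le e^{Cw}$, we may work on the event of Lemma 2. Then $k$ vacant points produce a set of $k$-tuples, of measure at least $(m_0/2)^k=e^{-kw+o(w)}$, whose caps each contain at most $\gamma w$ observations. A fixed set of measure $sv$ contains at most $k\gamma w$ observations with probability at most $e^{-sw+o(w)}$.

(a) Fix $a>0$, and let $N'$ be the largest size of a $\kappa^{-1+a}$-separated subset of $U$. By Lemma 1(a), the caps of $k$ such points have a union of measure $(k-o(1))v$, also after rounding. So the $k$-th factorial moment of $N'$ is at most $e^{o(w)}$. Moreover $N\le(C\kappa^a)^dN'=e^{aw+o(w)}N'$, and $a$ is arbitrary.

(b) Let $2a=1-e^{-\eta^2/32}$. Consider first distances in $[\eta/\kappa,\kappa^{-1+a}]$. The rounded pairs range over a set of measure $e^{-(1-a)w+o(w)}$, and their two caps have a union of measure at least $(1+2a)v$. The probability is at most
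$$e^{2w}\,e^{-(1-a)w}\,e^{-(1+2a)w}\,e^{o(w)}=e^{-aw+o(w)} .$$
For distances in $[\kappa^{-1+a},\kappa^{-1/2}]$, the same count gives $e^{2w}e^{-w/2}e^{-2w+o(w)}$.

(c) Given the number of observations in a fixed cap $C(x')$, the number in $C^+(x')\setminus C(x')$ is dominated by a binomial variable with mean $w/(1-v)$. Apply Chernoff's bound and the count above with $k=1$. □

The same count with $k=1$ shows that $EN\to0$ if $w=(1+a)\beta_n$. If $w=(1-a)\beta_n$, then
$$EN\ge E\mu(U)/\mu(\mathcal B(x,\Theta))=e^{a\beta_n-o(\beta_n)}\to\infty .$$
We define
$$b_n=\inf\{w\ge\beta_n/2:\ EN(n,w/n)\le1\}.$$
Point (i) follows.

From now on, sums over holes are set to zero when $\mathcal G$ fails. By Lemma 3 and the Cauchy–Schwarz inequality, the failure of $\mathcal G(\eta)$ contributes at most $e^{-cw}$ to any fixed moment of $N$.

### A.3 A hole is covered all at once

For a hole $W$, let $K(W)=\bigcap_{x\in W}C(x)$. This is the set of new observations that would remove $W$.

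**Lemma 4.** *If $(n,v)$ is admissible, then*
$$E\sum_W\Big(1-\frac{\mu(K(W))}v\Big)=o(1+EN).$$

*Proof.* Work on $\mathcal G(\eta)$. In each hole $W$, draw independent uniform points $x_1,x_2,\dots$. Let $X=X_{n+1}$, and let $J$ be the first $j$ such that $X\notin C(x_j)$. Given the first $n$ observations,
$$P(1<J<\infty)=v-\mu(K(W)).$$
We split this event according to whether $X\in C^+(x_J)$.

*First case: $X\in C^+(x_J)$.* If $J<\infty$, then $x_J$ is uniform in $W\setminus C(X)$, which is a hole of the sample of size $n+1$. The observations are exchangeable, so $\mathbf 1\{X_{n+1}\in C^+(x_J)\}$ can be replaced by the fraction of observations in $C^+(x_J)$. Lemma 3(c) then gives
$$E\sum_W\mathbf 1\{J<\infty,\ X\in C^+(x_J)\}\le v\big((1+\eta)EN+o(1)\big).$$
The terms with $J=1$ already contribute $v(EN-o(1))$. The terms with $J>1$ therefore contribute at most $v(\eta EN+o(1))$.

*Second case: $X\notin C^+(x_J)$.* Fix $W$ and the $x_j$, and condition on $t=\langle x_1,X\rangle\ge h$. By (1), the values $t>2h$ have probability $o(v)$, so we assume $t\le2h$. Write $X=tx_1+\sqrt{1-t^2}\,Z$, with $Z$ uniform on $\mathbb S^{d-1}$. Put $M_j=\min_{i\le j}\langle x_i,X\rangle$.

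The Poincaré inequality on $\mathbb S^{d-1}$ gives $\operatorname{Var}M_j\le2\eta^2\ell^2$. Also $M_1=t$ and
$$0\le EM_{j-1}-EM_j\le E(t-\langle x_j,X\rangle)_+\le2\eta\ell .$$
In the present case, the sequence $M_j$ jumps from above $h$ to below $h-\ell/3$. Take the first $j$ with $EM_j\le h-\ell/6$, or $j=\infty$ if there is none. The jump forces $|M_j-EM_j|\ge\ell/15$. By Chebyshev's inequality, its conditional probability is at most $C\eta^2$.

The two cases together give at most $v\big((\eta+C\eta^2+o(1))EN+o(1)\big)$. Let $\eta\to0$. □

### A.4 Changing the size of the caps

**Lemma 5.** *If $(n,v)$ is admissible and $t\ge0$ is bounded, then*
$$EN(n,v+t/n)=e^{-t}EN(n,v)+o(1+EN(n,v)).$$

*Proof.* Let $h'$ be the height of the larger caps, and let $K'(W)$ be the corresponding set. By (1), $h-h'=O(\ell/w)$. Hence $\varphi(h')\sim\varphi(h)$ and $\varphi(h)(h-h')\sim t/n$.

Let $W$ have diameter at most $\eta/\kappa$, fix $x_1\in W$, and write $X=sx_1+\sqrt{1-s^2}\,Z$. If $X$ is within $r/2$ of $x_1$, then $X\in K(W)$. For the other values $s\ge h'$, each function $s\mapsto\langle x,X\rangle$ with $x\in W$ has derivative $1+O(\eta)$, because $\cot(r/2)\le2\kappa/\sqrt d+1$.

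So, for fixed $Z$, the set $K(W)$ is $\{s\ge s(Z)\}$ for some $s(Z)\ge h$. The set $K'(W)\setminus K(W)$ is an interval of length $(1+O(\eta))(h-h')$ ending at $s(Z)$. On this interval $\varphi\le\varphi(h')$, and
$$\varphi\ge\varphi(s(Z))\ge H(h)\,v(s(Z)).$$
Averaging over $Z$ gives
$$(1-C\eta)\frac tn\,\frac{\mu(K(W))}v\le\mu(K'(W)\setminus K(W))\le(1+C\eta)\frac tn .$$

Now enlarge the $n$ caps one at a time, and let $N_i$ be the number of holes after $i$ steps. Condition on the other $n-1$ caps. The mean of $N_{i-1}-N_i$ is the sum of $\mu(K'(W)\setminus K(W))$ over the holes that they leave. These holes are subsets of distinct holes left by $n-1$ caps of measure $v$, and $K(W)$ increases when $W$ decreases. So Lemma 4 applies to them.

The failure of $\mathcal G(\eta)$ contributes at most $2ve^{-cw}=o(1/n)$, since a cap covers a given point with probability at most $2v$. For the same reason, deleting one cap changes $EN_i$ by a factor $1+O(v)$. Letting $\eta\to0$, we obtain, uniformly in $i$,
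$$EN_{i-1}-EN_i=\frac tnEN_{i-1}+\frac{o(1+EN_0)}n .$$
The lemma follows. □

For every fixed $t>0$ we have $EN(n,(b_n-t)/n)>1\ge EN(n,(b_n+t)/n)$. Lemma 5 thus gives
$$EN(n,(b_n+t)/n)\to e^{-t}\qquad\text{for every real }t. \tag{2}$$

### A.5 Pairs of holes

Let $(C_i,C_i')$, $i\le n$, be independent and identically distributed pairs of random caps. Each cap has a uniform center and an independent height. The heights lie between $h$ and another admissible height above $h$. Let $U$ and $U'$ be the two vacant sets.

For a set $\mathcal S$ of pairs of points, let $\Psi_{\mathcal S}$ be the largest size of a $\Theta$-separated subset of $(U\times U')\cap\mathcal S$, in the maximum metric. When $U$ and $U'$ satisfy $\mathcal G$, this is the number of pairs of holes that meet $\mathcal S$. In general $\Psi_{\mathcal S}\le C^dNN'$.

Write $E_\perp$ for the expectation when $U$ and $U'$ are made independent. The next lemma adapts the splitting argument of [4].

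**Lemma 6.** *If $P(x\in C_1,\ y\in C_1')\le p$ for all $(x,y)\in\mathcal S$, then*
$$E\Psi_{\mathcal S}\le e^{2n(p+2v^2)}\big(E_\perp\Psi_{\mathcal S}+e^{-cw}\big).$$

*Proof.* Make the pairs independent one at a time. Fix all pairs but one, say $(C,C')$, and let $\Psi^\circ$ be the value of $\Psi_{\mathcal S}$ without it. Whether $C$ and $C'$ are coupled or independent, the conditional mean of $\Psi_{\mathcal S}$ lies between $(1-2v)\Psi^\circ$ and $\Psi^\circ$. So the failure of $\mathcal G$ contributes at most $ve^{-cw}$ to the difference.

Otherwise, take a pair of holes that meets $\mathcal S$, and fix $(x_0,y_0)\in(W\times W')\cap\mathcal S$. Let $A$ be the event that $C$ covers the first projection of this set. Let $A'$ be the event that $C'$ covers the second.

With coupled caps, the pair is lost with probability at least $P(A)+P(A')-p$.

With independent caps, suppose that it is lost although $A$ and $A'$ both fail. Then $x_0\in C$, say. Choose $(x,y)$ in the set, as a function of $C$, with $x\notin C$. We must have $y\in C'$. So the pair is lost with probability at most $P(A)+P(A')+2v^2$.

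One coupling therefore increases the expectation by at most $(p+2v^2)E\Psi^\circ+ve^{-cw}$. Iterate. □

Suppose that $EN=O(1)$ and that $\mathcal S\subset\{|\langle x,y\rangle|\ge\delta/2\}$. Independent vacant sets are in uniformly random relative position, and holes have diameter $o(1)$. Hence
$$E_\perp\Psi_{\mathcal S}\le Ce^{-cd}. \tag{3}$$

**Lemma 7.** *If $(n,v)$ is admissible and $EN=O(1)$, then $EN(N-1)\le(EN)^2+o(1)$.*

*Proof for $d\le n^{1/3}$.* Take $C_i=C_i'=C(X_i)$. Distinct holes are at distance at least $\kappa^{-1/2}$, and for such pairs Lemma 1(a) gives $np\le we^{-\kappa/8}$. If $d\le\kappa$, this tends to zero and Lemma 6 concludes.

If $d>\kappa$, then $d\to\infty$ and $n(p+2v^2)=o(d)$. By Lemma 6 and (3), the pairs of distinct holes that meet $\{|\langle x,y\rangle|\ge\delta\}$ contribute $o(1)$. This holds for all $d\le n^{2/3}$.

It remains to treat $\mathcal S_0=\{|\langle x,y\rangle|<\delta\}$. For $d\le n^{1/3}$, Lemma 1(b) gives $n(p+2v^2)\to0$, and Lemma 6 concludes. □

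### A.6 Proof of Lemma 7 for $d>n^{1/3}$

Two nearly orthogonal caps now share about $nv^2$ observations, which may be a power of $n$. We have to show that their effects cancel. In this range
$$\kappa^2\sim2\log(1/v)\asymp\log n,\qquad h\sim\kappa/\sqrt d,\qquad v=n^{o(1)}d/n .$$

#### A.6.1 Interpolation

Let $(G_i,G_i')$ be independent pairs of standard Gaussian vectors in $\mathbb R^{d+1}$ with correlation $t$. The caps $C_i$ and $C_i'$ are centered at $X_i=G_i/|G_i|$ and $X_i'=G_i'/|G_i'|$. Their heights are independent, with a smooth density $\psi\le2/\zeta$ supported in $[h+\zeta,h+2\zeta]$, where $\zeta=n^{-10}$.

Put $F(t)=E\Psi_{\mathcal S_0}$ and $t_*=1-n^{-30}$. Lemma 5 gives $F(0)\le(EN)^2+o(1)$. At $t=t_*$ we have $|X_i-X_i'|\le\zeta$ for all $i$, except with probability $n^{-d}$. The original vacant set is then contained in both new ones. So it suffices to prove
$$F(t_*)\le F(0)+o(1). \tag{4}$$

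Call a pair of holes *marginal* if it meets $\{\delta/2\le|\langle x,y\rangle|\le3\delta\}$, and *central* if it lies in $\{|\langle x,y\rangle|<\delta/2\}$. For marginal pairs, the Gaussian tail of $\langle x,G_1\rangle+\langle y,G_1'\rangle$ gives $p\le v^{2/(1+3\delta)-o(1)}$, so $np=o(d)$. By Lemma 6 and (3), their expected number is at most $e^{-cd}$.

Below, $\approx$ means equality up to $e^{-cd}$. For $t\le t_*$, all the weights and Gaussian scores that appear have moments polynomial in $n$. Marginal pairs and the failure of $\mathcal G$ can therefore be ignored.

For a set $W$, let $m_W=\inf_{x\in W}\langle x,X_1\rangle$. Let $x_W$ be the minimizer in $\overline W$, which is almost surely unique. Given $G_1$, the cap $C_1$ covers $W$ with probability $\int_{-\infty}^{m_W}\psi$. The gradient of this probability in $G_1$ is
$$g(W)=\psi(m_W)\,\frac{x_W-m_WX_1}{|G_1|}.$$
Put $g(\emptyset)=0$, and define $x'_{W'}$ and $g'(W')$ from $G_1'$ in the same way.

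Let $\chi$ be a smooth cutoff equal to 1 on $[-\delta,\delta]$ and to 0 outside $[-2\delta,2\delta]$. The Gaussian interpolation formula gives
$$F'(t)\approx n\,E\sum_{W,W'}\chi(\langle x_W,x'_{W'}\rangle)\,\langle g(W),g'(W')\rangle . \tag{5}$$
The sum is over the holes left by the caps of index $2,\dots,n$.

#### A.6.2 Integration by parts over rotations

Let $A$ range over the matrices $e_je_k^T-e_ke_j^T$, $j<k$. Then $\sum_AA^2=-d\,I$. Consider
$$E\sum_{W,W'}\chi\,\langle Ag(W),g'(W')\rangle ,$$
and apply the rotation $e^{sA}$ to all the $G_i$, leaving the $G_i'$ fixed.

The derivative at $s=0$ can be computed in two ways. First, $x_W$ and $g(W)$ are simply rotated. Second, the logarithm of the joint density has derivative $-\frac t{1-t^2}\sum_i\langle AG_i,G_i'\rangle$. We equate the two and sum over $A$. The terms containing the derivative of $\chi$ involve only marginal pairs. Hence
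$$d\,E\sum_{W,W'}\chi\,\langle g,g'\rangle\approx\frac t{1-t^2}\sum_{i=1}^nE\sum_{W,W'}\chi\,Q_i(g,g'), \tag{6}$$
where
$$Q_i(g,g')=\langle g,G_i\rangle\langle g',G_i'\rangle-\langle g,G_i'\rangle\langle g',G_i\rangle .$$

#### A.6.3 The terms of the sum

Fix a central pair $(W,W')$ and points $x_0\in W$, $y_0\in W'$. Put $s_i=\langle x_0,G_i\rangle$ and $s_i'=\langle y_0,G_i'\rangle$. We discard events whose conditional probability is smaller than every power of $n$, since all weights are polynomial.

*A density bound.* For fixed sets $Y\subset W$, $Y'\subset W'$ and real numbers $\sigma,\sigma'$,
$$E\big[|g(Y)||g'(Y')|\,;\ s_1\ge\sigma,\ s_1'\ge\sigma'\big]\le C\kappa^4P(s_1\ge\sigma-1,\ s_1'\ge\sigma'-1). \tag{7}$$

To see this, let $z$ be the projection of $(G_1+G_1')/\sqrt{2+2t}$ on the plane spanned by $x_0$ and $y_0$. It is a standard planar Gaussian vector, independent of the remaining coordinates of $(G_1,G_1')$. Fix those coordinates. We may assume that $|z|\le\kappa^2$ and that $|G_1|,|G_1'|\sim\sqrt d$ on this disc.

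The map $z\mapsto\sqrt d\,(m_Y,m'_{Y'})$ is then the sum of a linear map with bounded inverse and an $o(1)$-Lipschitz map. So the integrand is supported in a set of diameter $O(\zeta\sqrt d)$, where it is $O(1/(\zeta^2d))$. Its conditional mean is at most a constant times the Gaussian density at a point of that set. This density is at most $C\kappa^4$ times the Gaussian measure of the disc of radius $\kappa^{-2}$ about the point. This proves (7).

*The term $i=1$.* We have $\langle g,G_1\rangle=0$. Given $G_1$, the variable $\langle g,G_1'\rangle$ is centered Gaussian with variance at most $|g|^2$, and symmetrically for $g'$. So $|Q_1|\le\kappa^4|g||g'|$. If $g$ and $g'$ are nonzero, then $s_1,s_1'\ge(1-o(1))\kappa$. By (7),
$$E|Q_1|\le v^{2-2\delta-o(1)}. \tag{8}$$

*The terms $i\ge2$.* By symmetry take $i=2$, and let $(W,W')$ now be a central pair left by the caps of index $3,\dots,n$. Write
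$$g(W\setminus C_2)=g(W)+\Delta,\qquad g'(W'\setminus C_2')=g'(W')+\Delta' .$$
If one argument of $Q_2$ does not depend on the second pair of caps, the expectation vanishes, because $E[G_2'\mid G_2]=tG_2$ and conversely. So the expectation that we need is $EQ_2(\Delta,\Delta')$.

If $\Delta\ne0$, then $C_2$ contains $x_W$, and one of $g(W)$, $g(W\setminus C_2)$ is nonzero. Thus $C(X_1)$ and $C(X_2)$ both meet $\overline W$, and together they cover it. We show that this costs as much as two observations in a given cap.

Let $\omega=E\sup_{x\in W}\langle x-x_0,G\rangle$, with $G$ standard Gaussian. The supremum is $(1/\kappa)$-Lipschitz in $G$, so it is within $\sqrt\kappa$ of $\omega$ except with probability $e^{-c\kappa^3}$. We use this for $G=\pm G_1,\pm G_2,\pm G_2'$ and $-(G_1+G_2)/\sqrt2$. We also assume that the inner products of these vectors with $x_0$ are at most $\kappa^2$ in absolute value. Up to errors $o(\kappa)$, the following hold.

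- Both caps meet $\overline W$, so $s_1,s_2\ge\kappa-\omega$.
- At the minimizer of $\langle\cdot,G_1\rangle$, which is independent of $G_2$, the inner products with $G_1$ and $G_2$ are $s_1-\omega$ and $s_2$. This point is covered, so $s_1\ge\kappa+\omega$ or $s_2\ge\kappa$. Likewise $s_2\ge\kappa+\omega$ or $s_1\ge\kappa$.
- At the minimizer $x$ of $\langle\cdot,G_1+G_2\rangle$, both $\langle x-x_0,G_1\rangle$ and $\langle x-x_0,G_2\rangle$ are at most $-(\sqrt2-1)\omega$. This point is covered, so $\omega\le3\kappa^2$.

The first two items imply $s_1+s_2\ge(2-o(1))\kappa$ in every case. The third implies that $|\langle g,G_2\rangle|$ and $|\langle g,G_2'\rangle|$ are at most $C\kappa^2|g|$, for $g=g(W)$ and for $g=g(W\setminus C_2)$. The same statements hold for $W'$ when $\Delta'\neq0$.

Condition on the second pair of caps. Apply (7) with $Y\in\{W,W\setminus C_2\}$ and $Y'\in\{W',W'\setminus C_2'\}$. This gives
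$$E|Q_2(\Delta,\Delta')|\le C\kappa^8\,P\big(s_1+s_2+s_1'+s_2'\ge(4-o(1))\kappa\big)\le v^{4-4\delta-o(1)}, \tag{9}$$
because the sum has variance at most $4(1+\delta)$.

#### A.6.4 End of the proof of Lemma 7

The expected number of central pairs left by $n-1$ or $n-2$ pairs of caps is at most $2F(t)$. From (5), (6), (8) and (9),
$$F'(t)\le\frac{n^{o(1)}}{1-t}\Big(\frac{nv^{2-2\delta}}d+\frac{n^2v^{4-4\delta}}d\Big)F(t)+e^{-cd}.$$
Here $nv^2/d=n^{o(1)}d/n$, and
$$n^2v^4/d=n^{o(1)}d^3/n^2\le n^{-3\varepsilon+o(1)}.$$
Since $\delta=\varepsilon/2$, the bracket is at most $n^{-\varepsilon+o(1)}$. Also $\int_0^{t_*}dt/(1-t)=30\log n$. Gronwall's lemma gives (4). □

### A.7 Proof of points (ii) and (iii)

Let $v=(b_n+t)/n$ and $\lambda=e^{-t}$. Fix $L>0$, put $k=\lfloor L/v\rfloor$, and let $N_0=N(n-k,v)$.

Choose a point $x_W$ in each hole $W$ of the first $n-k$ observations. The hole survives the last $k$ observations if none falls in $C(x_W)$. It disappears if one falls in $K(W)$. By Lemma 4, the expected number of holes for which neither happens is $o(1+EN_0)$. So (2) gives $EN_0\to\lambda e^L$, and Lemma 7 gives
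$$\limsup\operatorname{Var}N_0\le\lambda e^L .$$

By Lemma 1(a), the caps $C(x_W)$ have pairwise intersections of measure $o(v)$. Since $N_0$ is tight, the law of $N(n,v)$ is within $o(1)$, in total variation, of a binomial law with parameters $N_0$ and $e^{-L}$.

As $n\to\infty$ and then $L\to\infty$, the variable $N_0e^{-L}$ tends to $\lambda$ in $L^2$. This proves (ii). Point (iii) is the event $N=0$. □

## B Proof of Theorem 2

We construct a deformation of the sample that is almost undetectable and enlarges the largest empty cap. Its size is the contiguity rate of [7].

**A lower bound on $V_n$.** Let $nv=d^{1-\varepsilon/2}$ and fix $x_0$. The following statements hold with probability tending to one.

The cap $C^+(x_0)$ contains at most $3nv=o(d)$ observations, and their heights are $O(\sqrt{\log n/d})$. The matrix of their components orthogonal to $x_0$ has smallest singular value at least $1/2$ [16]. So there is $u\perp x_0$, with $|u|=O(d^{-\varepsilon/4}\sqrt{\log n})$, such that $x_0+u$ is orthogonal to all of them.

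The tangential directions of the other observations are independent of $u$. For those observations $|\langle u,X_i\rangle|\le C|u|\sqrt{\log n/d}=o(\ell)$. Hence $(x_0+u)/|x_0+u|$ is vacant, and
$$nV_n\ge d^{1-\varepsilon/2}.$$
The Vapnik–Chervonenkis inequality also gives $V_n\le1/4$. So the height $h$ of the largest empty cap lies in $[c/\sqrt d,1/2]$.

**The deformation.** Let $e$ be uniform on $\mathbb S^d$ and independent of the sample. Put $\tau^2=\eta/(n\sqrt d)$, with $\eta$ a small constant. Apply to every observation the Möbius map given by the Lorentz boost of velocity $\tau e$. Given $e$, the new observations have density
$$f_e(y)=\left(\frac{\sqrt{1-\tau^2}}{1-\tau\langle e,y\rangle}\right)^d=1+d\tau\langle e,y\rangle+R_e(y),\qquad\|R_e\|_2\le Cd\tau^2 .$$
Expanding in spherical harmonics, we get $\int f_ef_{e'}\,d\mu\le1+a\langle e,e'\rangle+Cd^2\tau^4$, with $0\le a\le Cd\tau^2$. Now $na\le C\eta\sqrt d$ and $nd^2\tau^4\to0$. Therefore
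$$E\Big(\int f_ef_{e'}\,d\mu\Big)^n\le e^{C\eta^2}+o(1).$$
So the law of the new sample is within $C\eta$ of the original law in total variation.

**Its effect.** The map sends the largest empty cap, of center $x$, to an empty cap of height
$$h+\tau(1-h^2)\langle x,e\rangle+O(\tau^2).$$
With probability at least an absolute constant $c_0$, independently of the sample, $\langle x,e\rangle\le-1/\sqrt d$. The height then drops by at least $\tau/(2\sqrt d)$. Since $H\ge H(0)\ge c\sqrt d$, the value of $nV_n$ increases by at least
$$c\tau d^{1-\varepsilon/2}\ge c\sqrt\eta\,n^{\varepsilon/4}\to\infty .$$
If $nV_n-b_n$ were tight, its deformed version would exceed any given constant with probability at least $c_0-o(1)$. For $C\eta<c_0/2$, this contradicts the total variation bound. □

## C Proof of Theorem 3

Take $v=j_n/n$. Then $w\sim\log n\sim\beta_n$, so $(n,v)$ is admissible. Moreover $dr\to0$. By Lemma 5 and (2), $b_n-j_n\to0$ if and only if $EN\to1$.

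### C.1 Local maxima

We count the local maxima $x$ of the distance to the sample whose value is in $(r,\pi/2)$. Almost surely, they are the points with $d+1$ nearest observations whose directions $Z_0,\dots,Z_d\in\mathbb S^{d-1}$ have the origin in their convex hull.

Let $s_d$ be the area of $\mathbb S^d$, let $\theta_d$ be the volume of the unit ball of $\mathbb R^d$, and let $u(\varrho)$ be the measure of a cap of radius $\varrho$. By the coarea formula (compare [12]), the expected number of these maxima is
$$M=\binom n{d+1}s_dD\int_r^{\pi/2}u'(\varrho)^{d+1}(1-u(\varrho))^{n-d-1}d\varrho ,$$
where $D=E\big[|\det(1,Z_i)_i|\,;\,0\in\operatorname{conv}(Z_i)\big]$ for independent uniform $Z_i$.

Splitting the simplex at the origin and averaging over signs gives
$$D=\frac{d+1}{2^d}E|\det(Z_1,\dots,Z_d)|=\frac{d+1}{2^d}\,\frac{\Gamma(d/2)^d}{\sqrt\pi\,\Gamma((d+1)/2)^{d-1}} .$$
Also $s_d(u')^d\le d^d\theta_du^{d-1}$, with asymptotic equality when $d\varrho\to0$. Hence $M\sim\alpha_dnw^{d-1}e^{-w}=1$.

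Let $P^*$ be the Palm law at such a maximum. Under $P^*$:

- the empty cap has measure $(w+O_P(1))/n$;
- the $Z_i$ have density proportional to the integrand of $D$;
- the other observations are independent and uniform outside the cap.

In the rest of this appendix $h$, $r$ and $\ell$ refer to this cap. Call $y$ *better* than $x$ if it is within $\eta/\kappa$ of $x$ and farther from the sample. Here $\eta$ is a small constant. The maxima with no better point number $N$ on $\mathcal G(\eta)$, and at most $C^dN$ always. So
$$EN=P^*(\text{there is no better point})+o(1).$$

### C.2 The contact simplex

Let $p_0,\dots,p_d$ be the vertices of $\{p:\langle p,Z_i\rangle\le1\text{ for all }i\}$.

**Lemma 8.** *Under $P^*$, $\sum_i|p_i|^{3/2}=O_P(d^{15/4})$. If $d\to\infty$, then $\liminf P^*(\max_i|p_i|\ge Ld^{5/2})>0$ for every $L$.*

*Proof.* The first claim is trivial for bounded $d$, so let $d\to\infty$. Let $G$ be a $(d+1)\times d$ matrix with rows $G_i$, and let $\nu$ be a unit normal to its range. Put
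$$Z_i=\operatorname{sign}(\nu_i)\,G_i/|G_i|,\qquad\sigma=\textstyle\sum_i|\nu_i||G_i| .$$
Then $|\det(1,Z_i)_i|=\sigma\det(G^TG)^{1/2}/\prod_i|G_i|$.

Let $P_1$ be the standard Gaussian law tilted by $\det(G^TG)^{1/2}$. Norms and directions of Gaussian vectors are independent, so a further tilt by $\sigma$ gives the Palm law of the $Z_i$.

Under $P_1$, the vector $\nu$ is uniform, and $G^TG$ is an independent Wishart matrix with $d+2$ degrees of freedom. The density of $P_1$ has second moment at most $d+1$, so all the $|G_i|$ are of order $\sqrt d$ with probability tending to one. Thus $\sigma\asymp d$ with probability tending to one, and $E\sigma^2\le d(d+2)$. The two tilted laws are therefore mutually contiguous, and we work under $P_1$.

Let $G^+$ be the pseudo-inverse, and put $a_i=\operatorname{sign}(\nu_i)|G_i|$. Then
$$p_i=G^+a-\frac\sigma{\nu_i}G^+e_i .$$
Given $\nu$, the variable $|G^+e_i|^2$ has the law of $(1-\nu_i^2)/\chi_3^2$. In particular $E\|G^+\|_{HS}^2=d$, and so $|G^+a|=O_P(d^{3/2})$.

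The variable $d^{3/2}\min_i|\nu_i|$ has an exponential limit law. This gives the second claim. The first follows from
$$E\big[|\nu_i|^{-3/2}\,;\,|\nu_i|\ge d^{-3/2}/L\big]\le C\sqrt L\,d^{5/4}.\qquad□$$

### C.3 The two implications

Write $y=x\cos\theta+u\sin\theta$, with $u$ a unit tangent vector, and put $\rho=\tan(\theta/2)\cot r$. The point $y$ is farther than $x$ from the $i$-th contact if and only if $\langle u,Z_i\rangle<\rho$.

*Suppose that $d^2\ge cw$.* If $|p_i|\ge Ld^{5/2}$, take $u=p_i/|p_i|$ and $\rho=2/|p_i|$. Then $y$ is farther from all the contacts. By Lemma 1(c), the expected number of other observations within distance $r$ of $y$ is at most $Cw\sqrt d\,\rho\le Cw/(Ld^2)$. This is below $1/2$ for large $L$. By Lemma 8, $\limsup EN<1$.

*Suppose that $d^2/w\to0$.* By Lemma 8 we may assume that the $i$-th largest of the $|p_j|$ is at most $Ld^{5/2}i^{-2/3}$, with $L$ a large constant.

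For dyadic $k$, consider better points with $\rho\in[\rho_k,2\rho_k]$, where $\rho_k=kd^{-5/2}$. Their directions lie in
$$A_k=\mathbb S^{d-1}\cap2\rho_k\operatorname{conv}(p_i).$$
This set is empty if $k<1/(2L)$. Otherwise, project it on the span of the $m=\lceil k^{0.9}\rceil$ longest vertices and on the orthogonal complement. This bounds its Gaussian width by
$$\sqrt m+CLk\sup_{i>m}i^{-2/3}\sqrt{\log i}\le C_Lk^{0.45}.$$

An outside observation with height $h-g\ge0$ and direction $Z$, such that $\langle u,Z\rangle\ge0$, satisfies
$$\langle y,X\rangle\ge h-g+\sin\theta\sin r\,(\langle u,Z\rangle-\rho).$$
Here $\sin\theta\sin r\sim2\rho d\ell$ and $\rho\le\eta/\sqrt d$. Fix $c_1>0$ with $E\langle u,Z\rangle_+\ge2c_1/\sqrt d$, and take $\eta\le c_1/2$. Then $y$ is not better if some observation has
$$g\le c_1\rho_k\sqrt d\,\ell/2\qquad\text{and}\qquad\langle u,Z\rangle\ge c_1/\sqrt d .$$

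The number $n_k$ of observations satisfying the first condition is binomial, with mean at least $ckw/d^2$. Their directions are independent and uniform. By symmetrization and contraction [16], the expected supremum over $A_k$ of the deviation of the empirical mean of $\langle u,Z\rangle_+$ is at most $C_Lk^{0.45}/\sqrt{n_kd}$.

By the inequalities of Markov and Chebyshev, a better point exists at scale $k$ with probability at most $C_Lk^{-0.05}\,d/\sqrt w$. The sum over dyadic $k\ge1/(2L)$ tends to zero. Hence $EN\to1$. □

## D Proof of Theorem 4

Point (i) follows from Theorem 1, since $V_n\ge v$ under $H_1(v)$.

For (iii), the exact p-value is $1-\exp(-e^{b_n-T})+o(1)$. Moreover $e^{b_n-T}R=\sum_je^{b_n-T_j}$ converges to a Gamma$(B,1)$ variable.

For (ii), let $w=(1-a)\beta_n$, and remove from the sphere a cap with a uniform random center. The second moment of the likelihood ratio is at most
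$$E\exp\big(n(\lambda-v^2)/(1-v)^2\big),\qquad\lambda=\mu(C(x)\cap C(y)),$$
with $x$ and $y$ independent and uniform. Put $q=\langle x,y\rangle$.

Pairs at distance at most $\kappa^{-1+a/2}$ contribute at most $e^{w-(1-a/2)\beta_n+o(\beta_n)}$, which tends to zero.

For the other pairs, Lemma 1(a) gives $n\lambda\le we^{-\kappa^a/8}$. This tends to zero if $d\le\kappa$. Otherwise it is $o(d)$, so the pairs with $|q|\ge\delta$ contribute $o(1)$.

Let $|q|<\delta$. If $d\le n^{1/3}$, then $n\lambda\to0$ by Lemma 1(b). If $d>n^{1/3}$, write $X_1=G_1/|G_1|$, and note that $|G_1|=\sqrt d+O(\kappa^2)$ outside an event of probability $e^{-c\kappa^4}$. The normal comparison inequality then gives
$$\lambda-v^2\le v^{2-2\delta-o(1)}(|q|+d^{-1/2}),$$
so that $n(\lambda-v^2)\le o(1)(\sqrt d\,|q|+1)$.

Since $\sqrt d\,q$ is sub-Gaussian, the second moment tends to one. The mixture is thus at total variation distance $o(1)$ from $H_0$. □
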